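# Electronic Commerce and Consumer Search with Many Firms: Who Opens Virtual Shops?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mazón & Pereira (2001) determine, on two ranges of parameters, whether one established firm or one newly created firm adopts e-commerce. We allow any number of firms of each kind and any cost reduction. Established firms are located in towns and are identical within a town. With exogenous reservation prices and pure pricing strategies, we obtain three results. First, we list all price equilibria. Second, we show that some equilibrium has exactly as many entrants as if established firms could not go on-line. Third, we characterize when established firms, and they alone, adopt in every equilibrium. This requires on-line monopoly profit per consumer to exceed the off-line level by a factor of more than $m+1$ in a town with $m$ established firms. The results extend to optimal search when each town has one established firm and search constrains its price. For one town with $m\ge2$ established firms, optimal search and log-concave demand, we compare only the incentives to open the first virtual shop. The sharp factor is then $1+1/m$.

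**Key Words:** *Electronic Commerce, Search, Entry, Technology Adoption*

**JEL Classification:** *D43, D83, L13, L81, O33*

# 1 Introduction

A virtual shop can be opened by a ***new*** firm, which has no other outlet, or by an ***old*** firm, which already has a physical shop. In book retailing and stockbroking, new firms moved first. Mazón & Pereira (2001), henceforth MP, explain this with a search model that has one firm of each kind.

Let $v$ and $u$ be the monopoly profits per consumer of a virtual and a physical shop. MP's main result on adoption, their Proposition 6, has two parts. If $v/u<3/2$, the new firm opens a virtual shop whenever the old firm does. If $v/u>2$ and the physical shop would compete with an entrant, the old firm opens alone for a range of set-up costs.

Retail markets have more than two firms, and this raises three questions. How many new firms enter when old firms can respond both by cutting prices and by going on-line? How large must the cost reduction be for old firms to lead? Does the answer change when consumers search optimally?

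We study a model with any number of new firms and any number of towns. A town has any number of identical old firms. Towns may differ in size, Internet access, costs and reservation prices. Virtual shops sell everywhere. As in MP's basic model, we begin with exogenous reservation prices and pure pricing strategies.

Theorem 1 gives a formula for the largest number of new firms that open with certainty in an equilibrium. It is the number that would enter if old firms could not go on-line. It is attained in pure strategies if there is one town, or if some potential entrant stays out.

Theorem 2 gives a necessary and sufficient condition for old firms, and only old firms, to open in every equilibrium. Some town must have $v/u>m+1$, where $m$ is its number of old firms. MP's bound 2 is the case $m=1$. Their bound $3/2$ is special to duopoly: in a town served by three or more potential sellers, its conclusion can fail however small the cost reduction.

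Both theorems hold under optimal search if every town has one old firm whose price is constrained by search. If old firms share a town, a new effect appears. A consumer who rejects one physical shop becomes more demanding at the next, so an old firm can use a high physical price to steer consumers past its rivals. Theorem 3 treats one town and log-concave demand. It shows that the sharp bound for an old firm to have the stronger incentive to open first, in all price equilibria, is $1+1/m$. The bounds $m+1$ and $1+1/m$ agree when $m=1$ and move in opposite directions as $m$ grows.

We set up the basic model in section 2 and solve it in section 3. Section 4 asks when old firms lead, and section 5 lets them be less efficient on-line. Optimal search is the subject of section 6, and earlier work that of section 7. The Appendix contains the proofs.

# 2 The Basic Model

This section describes a 2 stage game with given reservation prices. With one town, one old firm and one new firm, it is MP's basic model.

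### (a) The Setting

There are finitely many ***towns***, indexed by $\tau$. Town $\tau$ has $m_\tau\ge1$ old firms, each with one physical shop. There are also $n\ge1$ new firms. In stage 1 all firms simultaneously decide whether to open a virtual shop. In stage 2 they observe these decisions and simultaneously set prices. A virtual shop serves all towns at one price. A physical shop serves only its own town.

### (b) Consumers

A consumer who buys at price $p\in[0,\bar p]$ demands $D(p)$, where $D$ is differentiable and strictly decreasing, and $D(\bar p)=0$. Each physical shop in town $\tau$ has a mass $\mu_\tau\ge0$ of ***old consumers***, who buy nowhere else. The town also has a mass $\lambda_\tau>0$ of ***new consumers***. If no virtual shop opens, they divide equally among the local physical shops and behave like old consumers. Otherwise:

**(H.1)** A new consumer visits the Web sites of the virtual shops and of the local physical shops in uniformly random order, without repetition.

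He buys at the first acceptable offer, and leaves if there is none. A virtual offer is acceptable if its price is at most $\rho_v$, and a physical offer if its price is at most $\rho_\tau$.

### (c) Firms

Opening a virtual shop costs $K>0$. Marginal cost is $c_v$ at a virtual shop and $c_\tau$ at a physical shop in town $\tau$, with $0\le c_v<c_\tau<\bar p$. Profit per consumer, $\pi(p;c)=(p-c)D(p)$, is strictly quasi-concave in $p$. The monopoly prices are $\hat p_v$ and $\hat p_\tau$. As in MP, search constrains only physical shops:

**(H.2)** $\hat p_v\le\rho_v$ and $0\le\rho_\tau<\hat p_\tau$.

Define
$$v=\pi(\hat p_v;c_v),\quad u_\tau=\pi(\hat p_\tau;c_\tau),\quad x_\tau=\pi(\rho_\tau;c_\tau),\quad L_\tau=\mu_\tau(u_\tau-x_\tau)/\lambda_\tau .$$
Then $x_\tau<u_\tau<v$ and $L_\tau\ge0$. We measure an old firm's payoff net of the constant $\mu_\tau u_\tau$.

An old firm is a ***hybrid*** if it opens a virtual shop, and ***physical-only*** otherwise. A hybrid may charge two different prices. A physical shop ***competes*** if its price is acceptable to new consumers.

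### (d) Equilibrium

An ***equilibrium*** is a subgame perfect equilibrium with pure prices and possibly mixed opening decisions. Following MP, a physical shop competes only when its owner strictly prefers it to. If $\mu_\tau=0$, all unacceptable physical prices are equivalent and we record them as $\hat p_\tau$.

# 3 Equilibrium of the Basic Model

We first list the price equilibria of every subgame, and then turn to the opening decisions.

## 3.1 Stage 2: The Price Game

If no virtual shop opens, physical shops charge their monopoly prices, and an old firm in town $\tau$ gets $\lambda_\tau u_\tau/m_\tau$.

Suppose $k\ge1$ virtual shops open. Fix a town and drop its subscript. Let $h$ of its old firms be hybrids, and call the other $k-h$ virtual shops ***outside*** shops. The number of firms that can sell in the town is $N=k-h+m$. Let $\alpha$ be the number of shops with acceptable prices there. Each of them serves $\lambda/\alpha$ new consumers.

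By making its physical shop the $\alpha$-th acceptable shop, a physical-only firm gains $\lambda g(\alpha)$ and a hybrid gains $\lambda G(\alpha)$, where
$$g(\alpha)=\frac x\alpha-L,\qquad G(\alpha)=g(\alpha)-\frac{v}{\alpha(\alpha-1)} .$$
The last term is the profit diverted from the hybrid's own virtual shop. Define, over the integers,
$$T=\sup\{\alpha\ge1:g(\alpha)>0\},\qquad J=\{\alpha\ge2:G(\alpha)>0\},\qquad b=\sup J,$$
with $\sup\emptyset=0$ and with $+\infty$ allowed.

**Proposition 1:** If $k\ge1$, virtual shops charge $\hat p_v$, competing physical shops charge $\rho_\tau$, and the other physical shops charge $\hat p_\tau$. The price equilibria are obtained by choosing one of the following in each town.

**(i)** A ***Specialized*** equilibrium, which exists if and only if $h=0$ or $N+1\notin J$. No hybrid's physical shop competes, $\alpha=\max\{k,\min\{T,N\}\}$, and any $\alpha-k$ physical-only firms compete.

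**(ii)** An ***Overlapping*** equilibrium, which exists if and only if $J$ meets $\{N+1,\dots,N+h\}$. All physical-only firms compete, $\alpha=\min\{N+h,b\}$, and the physical shops of any $\alpha-N$ hybrids compete.

At least one of the two exists. §

This contains MP's Propositions 1–3. With two or more hybrids, both types can exist at once, because a hybrid loses less on-line business by competing when other shops compete too. An example is $m=h=k=2$, $L=0$ and $v/3<x<v/2$.

## 3.2 Stage 1: The Opening of Virtual Shops Game

For $e\ge1$ let
$$A_\tau(e)=\max\{e,\min\{T_\tau,e+m_\tau\}\},\qquad W_e=v\sum_\tau\frac{\lambda_\tau}{A_\tau(e)} .$$
By Proposition 1, $W_e$ is the gross profit of a virtual shop when $e$ new firms and no old firms open. It is non-increasing in $e$. Let $e^*$ be the largest $e\in\{1,\dots,n\}$ with $W_e\ge K$, and let $e^*=0$ if there is none.

A selection of price equilibria is ***soft*** if it picks a Specialized equilibrium in every town and subgame where one exists. Under a soft selection, let $W(a)=v\sum_\tau\lambda_\tau/\alpha_\tau$ be the gross profit of a virtual shop when the non-empty set $a$ of firms opens.

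**Lemma 1: (i)** In every price equilibrium, a town with at least $e\ge1$ outside shops has $\alpha_\tau\ge A_\tau(e)$.

Under any soft selection, for non-empty $a$ and $i\notin a$:

**(ii)** $W(a\cup\{i\})\le W(a)$.

**(iii)** If $i$ is an old firm, its gain from joining $a$ is at most $W(a\cup\{i\})-K$. §

So an old firm never gains from opening a further virtual shop if doing so makes virtual shops unprofitable. This is the key to the next result.

**Theorem 1:** For all parameter values of the basic model:

**(i)** There is an equilibrium in which $e^*$ new firms open with certainty and the other new firms stay out.

**(ii)** In no equilibrium do more than $e^*$ new firms open with certainty. If $e^*=0$, no new firm opens with positive probability in any equilibrium.

**(iii)** If there is one town, or if $e^*<n$, the equilibrium in (i) can be taken in pure strategies. §

For one town, let $F=\lfloor\lambda v/K\rfloor$. Then
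$$e^*=\begin{cases}\min\{n,F\}&\text{if }F\ge T,\\ \min\{n,\max\{F-m,0\}\}&\text{if }F<T.\end{cases}$$
When $n$ is large and $F\ge m$, the physical shops therefore displace either no entrants or exactly $m$ of them.

We leave open whether old firms ever need to mix when there are several towns and $e^*=n$.

# 4 Incentives to Open Virtual Shops

We say that ***old firms lead*** if, in every equilibrium, no new firm opens and some old firm opens with positive probability. Let
$$\Lambda=\max\left\{0,\ \max_{\tau:\,T_\tau>m_\tau}\ \lambda_\tau\,\frac{v-(m_\tau+1)u_\tau}{m_\tau(m_\tau+1)}\right\},$$
with $\Lambda=0$ if no town has $T_\tau>m_\tau$.

**Theorem 2:** In the basic model, old firms lead if and only if
$$W_1<K<W_1+\Lambda .$$
Hence they lead for some $K$ if and only if some town satisfies both
$$v/u_\tau>m_\tau+1\qquad\text{and}\qquad x_\tau>(m_\tau+1)L_\tau .\quad §$$

The second condition says that all of the town's physical shops would compete with a lone entrant. It holds when $\rho_\tau>c_\tau$ and old consumers are few, so the bound $m_\tau+1$ cannot be raised.

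Two effects produce the bound. An old firm that opens first can withdraw its physical shop from the contest for new consumers. Its virtual shop then has a local share of $1/m$, against $1/(m+1)$ for an entrant. This ***Withdrawal*** effect is worth $\lambda v/[m(m+1)]$. But the old firm gives up the profit $\lambda u/m$ that it was earning on new consumers, which is a ***Replacement*** effect. The first falls with $m$ faster than the second.

To connect with MP, we record the duopoly case for all cost reductions.

**Corollary 1:** Let there be one town, with $m=n=1$. Put $\kappa=K/\lambda$ and
$$I=\max\{v/2,\ (v+x)/3-L\}-\max\{0,\ x/2-L\}.$$
Let $\alpha^{10}$ be 2 if $g(2)>0$ and 1 otherwise. Let $\alpha^{11}$ be 3 if $G(3)>0$ and 2 otherwise. There is a pure equilibrium in which:

- both firms open, if and only if $\kappa\le I$;
- only the new firm opens, if and only if $I\le\kappa\le v/\alpha^{10}$;
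- only the old firm opens, if and only if $v/\alpha^{11}\le\kappa\le v-u$;
- neither opens, if and only if $\kappa\ge\max\{v/\alpha^{10},v-u\}$. §

The third case is empty if $v/u<3/2$. Breaking ties in favor of opening gives MP's Proposition 6. The conclusion for small cost reductions does not survive a third firm of either kind.

**Proposition 2:** Let there be one town, with $m+n\ge3$. For any demand and marginal costs, there are values of $\rho$, $\mu/\lambda$ and $K$ with the following properties. There is a pure equilibrium in which all old firms open and one new firm stays out. There is no equilibrium in which all new firms open with certainty. §

# 5 Firm Asymmetry

Suppose that old firms in town $\tau$ pay a set-up cost $K_\tau\ge K$, and run virtual shops at a marginal cost in $[c_v,c_\tau]$ whose monopoly price is at most $\rho_v$. Their on-line profit per consumer is then some $v_\tau\in[u_\tau,v]$.

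Proposition 1 holds with $v_\tau$ in place of $v$ in $G$, and with each virtual shop at its own monopoly price, because its proof needs only $v_\tau>\max\{x_\tau,0\}$. An old firm's virtual shop nets no more than a new firm's, so Lemma 1 and Theorem 1 hold unchanged. The calculation in the proof of Theorem 2 shows that old firms can lead only if $v_\tau/u_\tau>m_\tau+1$ in some town.

# 6 Endogenous Reservation Prices

We now let consumers choose when to stop, as in MP's section 6. A visit to a Web site costs $s>0$, a trip to a physical shop costs $\sigma_\tau\ge0$, and waiting for delivery costs $\delta\ge0$.

Consumers know which shops are open and sample them according to (H.1). A visit reveals the shop's identity and price. Recall is free, search ends with the purchase of the best offer seen, and an indifferent consumer stops. An unexpected price does not change beliefs about unvisited shops.

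Let $S(p)=\int_p^{\bar p}D$. The ***gap*** of an offer is the surplus it loses relative to a virtual purchase at $\hat p_v$. A virtual offer has gap $S(\hat p_v)-S(p)$, and a physical offer has gap
$$d_\tau(p)=S(\hat p_v)-\delta-S(p)+\sigma_\tau .$$
Let $\hat d_\tau=d_\tau(\hat p_\tau)$. We replace (H.2) by:

**(H.3)** $d_\tau(c_\tau)<s$ and $s(m_\tau+1)/2<\hat d_\tau$.

This says that a physical shop can attract new consumers at a price above cost, but not at its monopoly price.

**Proposition 3:** Assume (H.3). In every price equilibrium, pure or mixed, virtual shops charge $\hat p_v$. If $m_\tau=1$ in every town, the equilibria are those of the basic model with $\rho_\tau=d_\tau^{-1}(s)$. In that case Theorems 1 and 2 hold under optimal search, for any number of towns and new firms. §

Now consider one town with $m\ge2$ old firms, and allow mixed prices. We say that an old firm has the ***stronger incentive to open first*** if it gains more than a new firm does from opening the only virtual shop, whichever price equilibria are played in the two subgames.

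**Theorem 3:** Let there be one town with $m\ge2$, let $D$ be log-concave, and assume (H.3).

**(i)** Both subgames have a price equilibrium. An old firm has the stronger incentive to open first only if $v/u>1+1/m$.

**(ii)** The bound is sharp. For any such demand and any marginal costs with $v/u>1+1/m$, there are values of $s,\sigma,\delta$ and $\mu/\lambda$, satisfying (H.3), for which an old firm has the stronger incentive.

**(iii)** Fix all parameters except $s$, with $d(c)<0<\hat d$. For all sufficiently small $s$, an old firm has the stronger incentive only if $v/u>m+1$. §

Part (ii) comes from a ***Steering*** effect. Rivals charge the highest price that a consumer accepts on his first visit. A consumer who first sees the hybrid's expensive physical shop has eliminated one site, so further search is more attractive to him. He rejects all the rivals and ends at the hybrid's virtual shop, which obtains twice an entrant's share. When search is cheap, a small price cut by the rivals is enough to catch this consumer, and the bound of Theorem 2 returns.

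Theorem 3 concerns only the first virtual shop. We do not solve the whole opening game under optimal search when old firms share a town.

# 7 Related Literature

Three lines of work are relevant. The first studies adoption of e-commerce. The model, the duopoly results and the trade-offs behind $g$ and $G$ are MP's. Their footnote 22 attributes existence of a pure equilibrium in duopoly to a companion paper, which we have not seen, and we claim no novelty for Corollary 1. Dinlersoz & Pereira (2007) study an adoption race between one established firm and one Internet firm, with loyal consumers. Janssen & van der Noll (2005) also analyze the incentives of incumbents and entrants to go on-line. In other demand settings, Bernstein, Song & Zheng (2008) find that oligopolists add Internet channels in equilibrium, and Cheng & Nault (2007) find that with equal entry costs an incumbent enters before a single potential entrant. To our knowledge, the entry formula and the bounds $m+1$ and $1+1/m$ are new.

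The second line compares the incentives of incumbents and entrants to innovate. The Replacement effect is Arrow's (1962), and the Withdrawal effect is a form of the efficiency effect of Gilbert & Newbery (1982). Taking the largest number of firms that profit from entering, as we do for Theorem 1(iii), is a standard device in entry games; see Berry (1992).

The third line is search theory. Monopoly pricing by the lowest-cost shops goes back to Diamond (1971) and Reinganum (1979), whose argument we adapt for Proposition 3. Carlson & McAfee (1983) and Stiglitz (1987) study search among finitely many shops. Ireland (2007) shows that firms can post several prices to weaken search, and Kuniavsky (2012) studies chains that charge one price at all their stores. We write profit as a function of the surplus offered, as do Armstrong & Vickers (2001).

# Appendix

**Proof of Proposition 1:** Fix all prices but that of one virtual shop. The mass of consumers who reach its site is positive and independent of its price. At $\hat p_v$ each yields its owner $v$. At any other price each yields less, wherever he buys. So $\hat p_v$ is strictly best whatever the other prices are, including the owner's physical price. The game then separates by town.

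By quasi-concavity, the best acceptable physical price is $\rho$ and the best unacceptable one is $\hat p$. The equilibrium conditions are therefore:

- $g(\alpha)>0$ for a competing physical-only firm, and $g(\alpha+1)\le0$ for one that does not compete;
- the same inequalities with $G$ for hybrids.

We have $g(\alpha)>0$ if and only if $\alpha\le T$. The set $J$ is an interval, since $\alpha(\alpha-1)G(\alpha)=x(\alpha-1)-v-L\alpha(\alpha-1)$ is concave. Moreover,
$$g(\alpha+1)-G(\alpha)=\frac v{\alpha(\alpha-1)}-\frac x{\alpha(\alpha+1)}>0,$$
so
$$\alpha\in J\ \Rightarrow\ \alpha+1\le T.\tag{1}$$

Suppose that no hybrid's physical shop competes. Then $k\le\alpha\le N$. The physical-only firms' conditions are that $\alpha>k$ implies $\alpha\le T$, and $\alpha<N$ implies $\alpha\ge T$. The only solution is $\alpha=\max\{k,\min\{T,N\}\}$. The hybrids' condition is that $h=0$ or $\alpha+1\notin J$. By (1), each of $\alpha+1\in J$ and $N+1\in J$ forces $\alpha=N$, so these two statements are equivalent. This proves (i).

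Suppose that some hybrid's physical shop competes. Then $\alpha\in J$, and by (1) all physical-only firms compete. Thus $N<\alpha\le N+h$, and either $\alpha=N+h$ or $\alpha+1\notin J$. Since $J$ is an interval, $\alpha=\min\{N+h,b\}$. Conversely, if $J$ meets $\{N+1,\dots,N+h\}$, this profile satisfies all the conditions. This proves (ii). If the existence condition in (i) fails, the one in (ii) holds. §

**Proof of Lemma 1:** (i) Both types of equilibrium have $\alpha\ge\max\{k,\min\{T,N\}\}$, and here $k\ge e$ and $N\ge e+m$.

(ii) By Proposition 1 and (1), a soft selection gives, also when $h=0$,
$$\alpha=\begin{cases}\min\{N+h,b\}&\text{if }N+1\in J,\\ \max\{k,\min\{T,N\}\}&\text{otherwise.}\end{cases}$$
We show that $\alpha$ does not fall in any town. If $i$ is a local old firm, $k$ and $h$ rise and $N$ is unchanged, so this is immediate. Otherwise $k$ and $N$ rise by one and $h$ is unchanged. There are three cases.

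- If $N+1\notin J$, the lower bound used in (i) shows that $\alpha$ does not fall.
- If $N+1$ and $N+2$ are both in $J$, the first formula applies before and after.
- If $N+1\in J$ and $N+2\notin J$, the old value is at most $b=N+1$. The new value is $N+1$ by (1).

(iii) Let $R$ and $R'$ be the net profits of $i$'s physical shop before and after it opens. Each is $\lambda g$, evaluated at the relevant number of acceptable shops, if the shop competes, and 0 otherwise. The gain is $W(a\cup\{i\})-K+R'-R$, and $R\ge0$. So we are done unless the shop competes after $i$ opens.

In that case $N+1\in J$, because the selection is soft. Hence $x>0$ and $N<T$. Opening did not change $N$, so all local physical-only firms, including $i$, competed before. Since $\alpha$ has not fallen and $g$ is decreasing, $R'\le R$. §

**Proof of Theorem 1:** (ii) By Lemma 1(i), a virtual shop earns at most $W_e$ whenever at least $e$ new firms open. For $e^*<e\le n$ this is less than $K$. Both claims follow.

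(i) Fix a soft selection. Let $e^*$ new firms open and the others stay out. The resulting finite game among the old firms has an equilibrium (Nash, 1951). Take any such equilibrium, and let $a$ be the random set of firms that open. A new firm that stays out would earn at most $W_{e^*+1}-K<0$ by opening.

It remains to show that $E[W(a)]\ge K$ when $e^*\ge1$. If no old firm ever opens, $W(a)=W_{e^*}\ge K$. Otherwise some old firm $i$ opens with positive probability, so its expected gain from opening is non-negative. Lemma 1(iii) and (ii) then give
$$K\le E[W(a\cup\{i\})]\le E[W(a)].$$

(iii) By the argument for (i), it suffices to find a soft selection for which the old firms' game has a pure equilibrium.

Suppose that the $e^*$ new firms and $h$ old firms of town $\tau$ open, and no one else. Let $H_\tau(h)$ be the lowest gross payoff among those hybrids, and $O_\tau(h)$ the lowest payoff among the town's physical-only firms. Under soft selections these numbers do not depend on the firms' identities. Call a pair $(\tau,h)$, with $1\le h\le m_\tau$, *viable* if
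$$H_\tau(h)-K\ge O_\tau(h-1).$$
If no pair is viable, let no old firm open. Otherwise choose a town $\tau$ that has a viable pair, take its largest viable $h$, and let $h$ of its old firms open.

After a deviation by one old firm, select a soft equilibrium that gives it the lowest payoff among the firms of its town with its new status. This is possible because roles in Proposition 1 can be permuted, and deviations by different firms lead to different subgames.

If no pair is viable, an old firm in any town $\tau$ gets at least $O_\tau(0)>H_\tau(1)-K$, and does not deviate. Otherwise, hybrids in the chosen town get at least $H_\tau(h)-K\ge O_\tau(h-1)$. Its physical-only firms get at least $O_\tau(h)>H_\tau(h+1)-K$. So neither kind deviates.

If there are other towns, then $e^*<n$ by hypothesis. Should one of their old firms open, every town would have at least $e^*+1$ outside shops. By Lemma 1(iii) and (i), its gain would be at most $W_{e^*+1}-K<0$. §

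**Proof of Theorem 2:** By Theorem 1, new firms stay out in every equilibrium if and only if $K>W_1$. Given this, old firms lead if and only if it is not an equilibrium for all firms to stay out.

Let one old firm of town $\tau$ open alone. In every other town its share is that of a lone entrant. In its own town $k=h=1$ and $N=m$, and Proposition 1 determines its gross gain uniquely.

- If $T\le m$, then $\alpha=\max\{1,T\}=A_\tau(1)$ and its physical shop does not compete. The gain is $W_1-\lambda u/m<W_1$.
- If $T>m$ and $m+1\in J$, then $\alpha=m+1=A_\tau(1)$. The gain is $W_1+\lambda[g(m+1)-u/m]<W_1$.
- If $T>m$ and $m+1\notin J$, then $\alpha=m$. The gain is
$$W_1+\lambda\left[\frac vm-\frac v{m+1}-\frac um\right]=W_1+\lambda\,\frac{v-(m+1)u}{m(m+1)} .$$

If $v>(m+1)u$, then $G(m+1)\le(mx-v)/[m(m+1)]<0$, so the second case cannot occur. Hence, for $K>W_1$, some old firm strictly gains by opening alone if and only if $K<W_1+\Lambda$. Finally, $T>m$ is equivalent to $x>(m+1)L$. §

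**Proof of Corollary 1:** Each subgame has a unique price equilibrium. Per unit of $\lambda$, the new firm's gross gain from opening is $v/\alpha^{10}$ if the old firm stays out, and $v/\alpha^{11}$ if it opens. The old firm's gross gain is $v-u$ if the new firm stays out, and $I$ if it opens. Lemma 1(iii) gives $I\le v/\alpha^{11}$. The four conditions follow. §

**Proof of Proposition 2:** Let $N=m+n-1\ge2$. Choose $\rho\in(c,\hat p)$, so that $x>0$. Since $v>x$, we can choose $\mu/\lambda$ so that
$$\max\left\{\frac x{N+2},\ \frac xN-\frac v{N(N+1)}\right\}<L<\frac x{N+1}.$$
Then $T=N+1$, and we can choose $K$ with
$$\frac v{N+1}<\frac K\lambda<\frac vN-g(N).$$
Let all old firms and $n-1$ new firms open. By (1), $J$ has no element above $N$. So every price equilibrium is Specialized with $\alpha=N$, and this remains true if one old firm stays out.

Each firm that opens earns $\lambda v/N-K>\lambda g(N)>0$. By staying out, an old firm would earn $\lambda g(N)$ and a new firm would earn 0. The last new firm would earn at most $W_n-K=\lambda v/(N+1)-K<0$ by opening. So the profile is an equilibrium. Since $e^*<n$, Theorem 1(ii) gives the second claim. §

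**Proof of Proposition 3:** Let $\underline d$ be the infimum of the gaps in the equilibrium supports, over all shops and towns. Any offer with gap below $\underline d+s$ is accepted at once. Indeed, further search cannot repay its cost, and the consumer would already have stopped at a better offer.

Suppose $\underline d<0$, and take $0<\varepsilon<\min\{s,-\underline d\}$. Some shop offers gaps below $\underline d+\varepsilon$ with positive probability. Raising them to $\underline d+\varepsilon$ changes no consumer's choice of shop. It raises profit per consumer, since the price stays below the shop's monopoly price. This is a contradiction, so $\underline d\ge0$.

Whenever consumers believe that all gaps are non-negative, a virtual offer at $\hat p_v$ is accepted at once. The first paragraph of the proof of Proposition 1 then shows that $\hat p_v$ is strictly best, whatever the other actual prices are.

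Let $m_\tau=1$. A consumer at the physical site knows that the next site offers gap 0, so he accepts if and only if the physical gap is at most $s$. Payoffs from physical prices are thus those of the basic model with $\rho_\tau=d_\tau^{-1}(s)$. By (H.3), $\rho_\tau\in(c_\tau,\hat p_\tau)$. §

For Theorem 3 there are $m$ physical sites and one virtual site, whose gap is 0. Let
$$r_t=s(m+2-t)/2 .$$
For $1\le t\le m$, this is the expected cost of finding the virtual site after $t$ physical sites have been seen. By (H.3), $s=r_m<\dots<r_1<\hat d$.

**Lemma 2:** Suppose a consumer has seen $t\ge1$ sites, all physical, and the best gap among them is $y$. If $y>r_t$, he continues. If $y\le r_t$ and he believes that all unseen physical gaps are at least $\min\{y,r_{t+1}\}$, he stops.

**Proof:** Searching until the virtual site appears costs $r_t$, which proves the first claim. The second is clear if $y<0$.

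For $y\ge0$ we show by backward induction that, under the stated belief, the least expected sum of gap and further search cost is $\min\{y,r_t\}$. This is clear for $t=m$. For $t<m$, the next site is physical with probability $\theta=(m-t)/(m+1-t)$. The belief condition still holds after that visit, so continuing costs $s+\theta\min\{y,r_{t+1}\}$.

If $y\ge r_{t+1}$, this equals $r_t$. If $y<r_{t+1}$, it exceeds $y$, because $(1-\theta)r_{t+1}=s/2$. §

**Proof of Theorem 3:** In this proof payoffs are divided by $\lambda$, include all profit on old consumers, and exclude $K$. Let $\beta=\mu/\lambda$. With no virtual shop, an old firm earns $\beta u+u/m$. By the proof of Proposition 3, only physical prices need to be checked in the profiles constructed below.

*Step 1: a bound on deviations.* Define $f$ by $f(d(p))=\pi(p;c)$. It increases up to $\hat d$, where it equals $u$. It is positive and concave on $[s,\hat d]$, because
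$$f'(d(p))=1+(p-c)D'(p)/D(p)$$
is non-increasing for $p\ge c$ when $D$ is log-concave.

Fix a physical shop. Let $Q_t$ be the probability that a consumer passes the first $t$ sites in a random order of the other $m$ sites, with $Q_0=1$. It is non-increasing in $t$ and independent of this shop's actual price. For $1\le j\le m$, put
$$B_j=f(r_j)\Big(\beta+\frac1{m+1}\sum_{t<j}Q_t\Big).$$
Suppose the shop offers gap $d$. If $d>r_1$, it sells only to old consumers and earns at most $\beta u$. Otherwise let $j$ be the largest index with $d\le r_j$. By Lemma 2 it can sell only to new consumers who reach it within $j$ visits, so it earns at most $B_j$.

The sequence $B_j$ is a product of two positive concave sequences, and is therefore log-concave. Once it stops increasing, it never increases again.

We distinguish cases according to whether
$$f(r_1)\Big(\beta+\frac1{m+1}\Big)>\beta u.\tag{2}$$

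*Step 2: (2) fails.* We construct a price profile that is an equilibrium of both subgames. For $1\le q\le m$, let
$$P_t(q)=\binom{m-q}t\Big/\binom mt,\qquad \Pi_j(q)=f(r_j)\Big(\beta+\frac1{m+1}\sum_{t<j}P_t(q)\Big).$$
Let $q$ be the largest index with $\max_j\Pi_j(q)>\beta u$, or 0 if there is none. Since (2) fails, $q\le m-1$. If $q\ge1$, let $\ell$ maximize $\Pi_j(q)$ over $j$. Let $q$ physical shops offer gap $r_\ell$, and let the others offer $\hat d$.

By Lemma 2, a consumer accepts $r_\ell$ if he finds it within his first $\ell$ visits and before the virtual site. Otherwise he buys from the virtual shop. If $q=0$, each shop has $B_j=\Pi_j(1)\le\beta u$ for all $j$, so none can raise its profit. Now let $q\ge1$.

A shop that offers $r_\ell$ has $Q_t=P_t(q)$ for $t\le\ell$, and hence $B_j=\Pi_j(q)$ for $j\le\ell+1$. By log-concavity, $B_\ell$ is the largest of all the $B_j$. The shop earns $B_\ell>\beta u$, so its price is optimal.

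A shop that offers $\hat d$ has $B_j=\Pi_j(q+1)\le\beta u$ for $j\le\ell+1$. Write $P_t(q+1)=\eta_tP_t(q)$, where $\eta_t=\max\{m-q-t,0\}/(m-q)$ is at most 1 and non-increasing. Then
$$\frac{P_\ell(q+1)}{(m+1)\beta+\sum_{t<\ell}P_t(q+1)}\le\frac{P_\ell(q)}{(m+1)\beta+\sum_{t<\ell}P_t(q)} .$$
If $\ell<m$, this gives $B_{\ell+1}/B_\ell\le\Pi_{\ell+1}(q)/\Pi_\ell(q)\le1$. By log-concavity, $B_j\le\beta u$ for all $j$. So the profile is an equilibrium when a new firm owns the virtual shop.

When an old firm owns it, let that firm be one of those that offer $\hat d$. Changing its physical price cannot raise its physical profit. Nor can it raise its virtual sales, since by Lemma 2 a consumer who sees $r_\ell$ within $\ell$ visits still stops. So the profile is again an equilibrium. The old firm's gain equals the new firm's gain less $u/m$, and it does not have the stronger incentive.

*Step 3: (2) holds.* When a new firm opens, let all physical shops offer $r_1$. Consumers stop at the first site, so $Q_t=0$ for $t\ge1$. By Step 1 and (2), this is an equilibrium. The new firm gains $v/(m+1)$.

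When an old firm opens, consider the finite game in which it chooses a gap in $\{r_1,\hat d\}$ and each rival chooses a gap in $\{r_1,r_2\}$. Consumers stop after $t$ physical sites if and only if the best gap is at most $r_t$. By Lemma 2 this rule is optimal against any mixed profile of the finite game. Take a Nash equilibrium of that game. We check that no other gap is profitable.

A consumer reaches the hybrid's physical site only on his first visit. So the hybrid's best gap among those at most $r_1$ is $r_1$, and its best gap above $r_1$ is $\hat d$.

The numbers $B_1$ and $B_2$ are the same for all rivals, and are their actual payoffs from $r_1$ and $r_2$. By (2), $B_1>\beta u$. If $B_1\ge B_2$, log-concavity excludes any better gap. If $B_2>B_1$, all rivals offer $r_2$, so $Q_2=0$ and $B_j<B_2$ for $j>2$. We thus have a price equilibrium.

In it, every consumer who starts at a rival buys there. So the hybrid gains at most
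$$\frac{2v}{m+1}-\frac um .\tag{3}$$
This exceeds $v/(m+1)$ only if $v/u>1+1/m$. Steps 2 and 3 prove (i).

*Step 4: proof of (iii).* Since $d(c)<0<\hat d$, we have $f(0)>0$. For small $s$, therefore,
$$f(r_2)\Big(\beta+\frac1m\Big)>f(r_1)\Big(\beta+\frac1{m+1}\Big).\tag{4}$$
By Step 2 we may assume (2) and use the equilibria of Step 3.

If the hybrid offers $r_1$ with positive probability, its payoff is $\beta f(r_1)+[f(r_1)+v]/(m+1)$, and its gain is below $v/(m+1)$. Otherwise the rivals have $Q_1=1/m$, and by (4) they all offer $r_2$. The hybrid's virtual shop then has share $1/m$, and the hybrid gains $(v-u)/m$. This exceeds $v/(m+1)$ only if $v/u>m+1$.

*Step 5: proof of (ii).* Choose $\sigma$ and $\delta$ so that $0<\hat d\le S(c)-S(\hat p)$. Then $d(c)\le0$. Choose $\beta$ so that
$$\beta\Big[u-f\Big(\frac{m\hat d}{m+1}\Big)\Big]>v .$$
Then choose $s$ so that $r_1$ is below $\hat d$ and close enough to it for (2) to hold. These values satisfy (H.3).

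Take any price equilibrium of either subgame. Since $r_2<m\hat d/(m+1)$, an old firm that offers a gap of at most $r_2$ earns at most $\beta f(r_2)+v<\beta u$. It can secure $\beta u$, so all physical gaps exceed $r_2$ with probability one.

By Lemma 2, such an offer is accepted only on a first visit, and then if and only if its gap is at most $r_1$. By (2), every physical-only firm offers $r_1$. A new firm therefore gains exactly $v/(m+1)$.

A consumer who rejects a hybrid's physical shop on his first visit rejects every other physical shop too. He ends at the hybrid's virtual shop and yields $v>u$. So the hybrid offers $\hat d$ and gains exactly (3). This exceeds $v/(m+1)$ when $v/u>1+1/m$. §

# References

**Armstrong**, M. & **Vickers**, J., 2001, "Competitive Price Discrimination", *RAND Journal of Economics*, **32**, 579-605

**Arrow**, K., 1962, "Economic Welfare and the Allocation of Resources for Invention", in *The Rate and Direction of Inventive Activity*, Princeton University Press

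**Bernstein**, F., **Song**, J.-S. & **Zheng**, X., 2008, "'Bricks-and-Mortar' vs. 'Clicks-and-Mortar': An Equilibrium Analysis", *European Journal of Operational Research*, **187**, 671-690

**Berry**, S., 1992, "Estimation of a Model of Entry in the Airline Industry", *Econometrica*, **60**, 889-917

**Carlson**, J. & **McAfee**, R., 1983, "Discrete Equilibrium Price Dispersion", *Journal of Political Economy*, **91**, 480-493

**Cheng**, Z. & **Nault**, B., 2007, "Internet Channel Entry: Retail Coverage and Entry Cost Advantage", *Information Technology and Management*, **8**, 111-132

**Diamond**, P., 1971, "A Model of Price Adjustment", *Journal of Economic Theory*, **3**, 156-168

**Dinlersoz**, E. & **Pereira**, P., 2007, "On the Diffusion of Electronic Commerce", *International Journal of Industrial Organization*, **25**, 541-574

**Gilbert**, R. & **Newbery**, D., 1982, "Preemptive Patenting and the Persistence of Monopoly", *American Economic Review*, **72**, 514-526

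**Ireland**, N., 2007, "Posting Multiple Prices to Reduce the Effectiveness of Consumer Price Search", *Journal of Industrial Economics*, **55**, 235-263

**Janssen**, M. & **van der Noll**, R., 2005, "Internet Retailing as a Marketing Strategy", Tinbergen Institute Discussion Paper 2005-038/1

**Kuniavsky**, S., 2012, "Consumer Search with Chain Stores", arXiv:1205.5982

**Mazón**, C. & **Pereira**, P., 2001, "Electronic Commerce, Consumer Search and Retailing Cost Reduction", arXiv:cs/0110006

**Nash**, J., 1951, "Non-Cooperative Games", *Annals of Mathematics*, **54**, 286-295

**Reinganum**, J., 1979, "A Simple Model of Equilibrium Price Dispersion", *Journal of Political Economy*, **87**, 851-858

**Stiglitz**, J., 1987, "Competition and the Number of Firms in a Market: Are Duopolies More Competitive than Atomistic Markets?", *Journal of Political Economy*, **95**, 1041-1061
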